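\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\oW}{\overline{W}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\title{A Short Proof of the Power Bounds for Caching Correlated Contents over a Gaussian Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delivery of correlated files over a Gaussian broadcast channel to users with equal caches is considered. Every set of files shares an independent subfile, whose rate depends only on the size of the set. Yang, Hassanzadeh, G\"und\"uz and Erkip gave an upper bound on the power needed to serve all demands, and a lower bound for uncoded cache placement. Short proofs of both bounds are presented, with misprints in the original formulas corrected. For the upper bound, each subfile is labeled by a product of linear forms. One dimension count then replaces the grouping of subfiles, the selection of leaders and the search for the worst demand. The resulting power never exceeds the original bound, and is optimal for the cache placement on which that bound is based.
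\end{abstract}

\section{Introduction}
\textit{Coded caching} \cite{MAN} uses the memories of the receivers to serve different requests with common multicast messages. Over a Gaussian broadcast channel (BC) this lowers the transmit power \cite{AG}, and overlaps among the files offer a further saving \cite{YG}. Yang, Hassanzadeh, G\"und\"uz and Erkip \cite{YHGE} study the two effects together. Their main result is an upper bound on the power that suffices for every demand, which they complement with a lower bound for uncoded placement. Both proofs are deferred to a longer version \cite{YHGElong}.

The scheme behind the upper bound in \cite{YHGE,YHGElong} has three components. A grouping algorithm, based on \cite{YG}, arranges the requested subfiles into single-demand problems with few distinct requests. Each problem is solved by the leader-based delivery of \cite{YMA}, where a cancellation identity recovers the omitted messages. This delivery is carried over the BC as in \cite{AG}, which requires checking that each user can apply the identity to the layers it decodes, and identifying the worst demand. The lower bound is derived in \cite{YHGElong} with auxiliary random variables, convexity, and averaging over demands.

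The closest work that avoids single-demand rounds is that of Wan, Tuninetti, Ji and Caire \cite{WTJC}. For an error-free link, with all subfiles shared by the same number of files, they derive a converse under uncoded placement. They meet it by interference alignment when the demands are distinct, and in certain parameter ranges. The packet counts that we attain are those in their converse.

In this paper, we label the packets by polynomials, so that all coded messages are given by one formula and decoding is immediate. What remains is to bound the dimension of the span of the messages, which is done in Lemma~\ref{lem:dim} for all demands at once. The lower bound follows by applying the pigeonhole principle to choose one demand vector. Apart from elementary algebra, the only result used without proof is the capacity region of the Gaussian BC.

Several ingredients are known. The placement and the shape of the multicast messages come from \cite{MAN}, and the assignment of a message to its weakest recipient from \cite{AG}. The labels are the interpolation basis of Chung and Yao \cite{CY}, and the map that produces the messages is the Koszul differential \cite[Ch.~17]{Eis}. For independent files, the total count in Lemma~\ref{lem:dim} is that of \cite{YMA}, which is extended to linearly dependent demands in \cite{WSJTC}. The converse uses the successive decoding argument of \cite{WTP,YMA}.

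\textit{Notations:} We write $[i:j]=\{i,\dots,j\}$ and $[j]=[1:j]$. We set $\binom{j}{i}=0$ whenever $j<i$, including negative $j$. The indicator of $E$ is $\mathbf{1}\{E\}$, and $(a)^+=\max\{a,0\}$. A \textit{form} is a homogeneous polynomial.

\section{System Model}\label{sec:model}
We use the model of \cite{YHGE,YHGElong}. For each nonempty $\cS\subseteq[N]$, the server holds a subfile $\oW_\cS$ of $\lfloor nR_{|\cS|}\rfloor$ bits, where $n$ is the blocklength. All bits are independent and uniform. The $N$ files are
\[
W_i=\{\oW_\cS: i\in\cS\},\qquad i\in[N],
\]
and the subfiles with $|\cS|=\ell$ make up \textit{sublibrary} $L_\ell$. There are $K$ users, and we set $m\triangleq\min\{N,K\}$.

In the \textit{placement phase}, user $k$ fills a cache $Z_k$ of at most $nM$ bits. As in \cite{YHGE}, the placement is \textit{uncoded}: $Z_k$ consists of the library bits in a fixed set of positions. In the \textit{delivery phase}, a demand vector $\mathbf d\in[N]^K$ is announced. The server sends a function $X^n$ of the library and $\mathbf d$, subject to $\frac1n\sum_i X_i^2\le P$. User $k$ observes
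\[
Y_{k,i}=h_kX_i+\sigma_{k,i},\qquad i\in[n],
\]
where the $\sigma_{k,i}$ are independent standard Gaussians, and the known gains satisfy $0<h_1^2\le\dots\le h_K^2$. It estimates $W_{d_k}$ from $(Y_k^n,Z_k,\mathbf d)$.

A power $P$ is \textit{achievable} if there is a sequence of such codes whose error probability vanishes as $n\to\infty$, for every user and demand vector. The \textit{memory-power function} $P^*(M)$ is the infimum of the achievable powers.

For a vector $\brho=(\rho_1,\dots,\rho_K)$ of nonnegative rates, define
\begin{align}
\Phi(\brho)&\triangleq\sum_{k=1}^K\frac{2^{2\rho_k}-1}{h_k^2}\prod_{j=1}^{k-1}2^{2\rho_j}\notag\\
&=\sum_{k=1}^K\big(h_k^{-2}-h_{k+1}^{-2}\big)\big(2^{2(\rho_1+\dots+\rho_k)}-1\big),\label{eq:phi}
\end{align}
where $h_{K+1}^{-2}\triangleq0$. The second expression shows that $\Phi$ is nondecreasing in the partial sums of $\brho$. We need the following classical result.

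\begin{proposition}[Bergmans \cite{B73,B74}]\label{prop:bc}
Consider the above BC without caches, and $K$ independent uniform messages, where message $k$ has $n\rho_k+o(n)$ bits.
\begin{enumerate}
\item[(a)] If $P>\Phi(\brho)$, there are superposition codes of power $P$ with which each user $k$ decodes messages $1,\dots,k$ with vanishing error probability.
\item[(b)] If there are codes of power $P$ with which each user $k$ decodes message $k$ with vanishing error probability, then $P\ge\Phi(\brho)$.
\end{enumerate}
\end{proposition}

\section{Main Results}
The two theorems are numbered as in \cite{YHGE}. Remark~\ref{rem:print} lists the differences from the formulas printed there.

\subsection{Lower Bound on $P^*(M)$}
\begin{theorem}\label{thm:lower}
In the model of Section~\ref{sec:model}, with uncoded placement, $P^*(M)\ge\Phi(\tilde\brho)$, where
\[
\tilde\rho_k\triangleq\Bigg(\sum_{\ell=1}^N\binom{N-k}{\ell-1}R_\ell-M\Bigg)^{+},\qquad k\in[K].
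\]
\end{theorem}

Given a placement and a demand vector, let $\cM_k$ be the set of bits of $W_{d_k}$ that lie in none of the files $W_{d_1},\dots,W_{d_{k-1}}$ and in none of the caches $Z_1,\dots,Z_k$.

\begin{lemma}\label{lem:conv}
Suppose that a sequence of codes with uncoded placement achieves power $P$. If for each $n$ there is a demand vector with $|\cM_k|\ge n\rho_k-o(n)$ for all $k$, then $P\ge\Phi(\brho)$.
\end{lemma}
\begin{proof}
The sets $\cM_k$ are disjoint. Shrink them to sizes $n\rho_k+o(n)$, and fix all other library bits to values for which the probability that some user errs is at most its average. Now $Z_j$ is a function of $\cM_1,\dots,\cM_{j-1}$. By scaling its output and adding noise, receiver $k$ can simulate the channel of any user $j\le k$. Without a cache, it can therefore run the decoders of users $1,\dots,k$ in turn, and obtain $\cM_1,\dots,\cM_k$. Its error probability is at most the sum of theirs, so Proposition~\ref{prop:bc}(b) applies.
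\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We choose $d_m,d_{m-1},\dots,d_1$ from $[m]$, in this order and without repetition. When $d_k$ is to be chosen, let $\cD$ be the set of the $k$ unused indices. For $i\in\cD$, collect the subfiles with $\cS\cap\cD=\{i\}$. These $k$ collections are disjoint, and each has $n\sum_\ell\binom{N-k}{\ell-1}R_\ell-O(1)$ bits. The caches $Z_1,\dots,Z_k$ together hold at most $knM$ bits, and hence at most $nM$ bits of some collection. Let $d_k$ be its index.

Since $\{d_1,\dots,d_{k-1}\}=\cD\setminus\{d_k\}$, the other bits of this collection form $\cM_k$. Thus $|\cM_k|\ge n\tilde\rho_k-O(1)$. For $k>m$ we have $\tilde\rho_k=0$, and $d_k$ is arbitrary. Lemma~\ref{lem:conv} completes the proof.
\end{proof}

\subsection{Upper Bound on $P^*(M)$}
A \textit{cache allocation} is a vector $\bpi\in[0,1]^N$ with $\sum_\ell\pi_\ell\le1$. For $\ell\in[N]$ and $t\in[0:K]$, set
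\[
t_\ell\triangleq\min\Bigg\{\frac{K\pi_\ell M}{\binom N\ell R_\ell},K\Bigg\},\qquad
\theta_{\ell,t}\triangleq(1-|t-t_\ell|)^+,
\]
with $t_\ell=0$ if $R_\ell=0$. The $\theta_{\ell,t}$ are the memory-sharing weights of the integers next to $t_\ell$, so that $\sum_t\theta_{\ell,t}=1$ and $\sum_t t\,\theta_{\ell,t}=t_\ell$. Define
\begin{align*}
\gamma_{k,\ell}&\triangleq R_\ell\sum_{t=0}^K\theta_{\ell,t}\binom{K-k}{t}\Big/\binom Kt,\\
c_{k,\ell}&\triangleq\sum_{r=1}^{\min\{\ell,m\}}\binom{N-m}{\ell-r}\binom{m-1}{r-1}\mathbf 1\Big\{k\le\Big\lceil\frac mr\Big\rceil+1\Big\}.
\end{align*}

\begin{theorem}\label{thm:upper}
In the model of Section~\ref{sec:model}, every cache allocation $\bpi$ satisfies
\begin{equation}\label{eq:main}
P^*(M)\le\Phi(\brho^\circ)\le\Phi(\hat\brho)\triangleq P_{UB}(M,\bpi),
\end{equation}
where, for $k\le m$,
\[
\rho^\circ_k\triangleq\sum_{\ell=1}^N\binom{N-k}{\ell-1}\gamma_{k,\ell},\qquad
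\hat\rho_k\triangleq\sum_{\ell=1}^N c_{k,\ell}\,\gamma_{k,\ell},
\]
and $\rho^\circ_k=\hat\rho_k=0$ for $k>m$.
\end{theorem}

Minimizing over $\bpi$ gives $P^*(M)\le\min_{\bpi}P_{UB}(M,\bpi)$, which is the bound of \cite[Theorem~2]{YHGE}.

\begin{proof}
The first inequality in \eqref{eq:main} is proved in Section~\ref{sec:general}. For the second, let $k\le m$. The sum $\sum_{j\le k}\binom{N-j}{\ell-1}$ counts the $\ell$-subsets $\cS$ of $[N]$ that meet $[k]$, according to their least element. Count them instead according to $r=|\cS\cap[m]|$. The number of $r$-subsets of $[m]$ that meet $[k]$ is at most $k\binom{m-1}{r-1}$, and also at most $\binom mr=\frac mr\binom{m-1}{r-1}$. Hence
\begin{align*}
\sum_{j\le k}\binom{N-j}{\ell-1}
&\le\sum_r\binom{N-m}{\ell-r}\binom{m-1}{r-1}\min\Big\{k,\frac mr\Big\}\\
&\le\sum_{j\le k}c_{j,\ell}.
\end{align*}
Since $\gamma_{j,\ell}$ is nonnegative and nonincreasing in $j$, summation by parts gives $\sum_{j\le k}\rho_j^\circ\le\sum_{j\le k}\hat\rho_j$ for every $k$. The claim follows from \eqref{eq:phi}.
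\end{proof}

\begin{remark}\label{rem:print}
Three misprints in the theorems of \cite{YHGE} are corrected above.
\begin{itemize}
\item The product in the lower bound has extra factors $1/h_j^2$. They are removed in \cite[Theorem~1]{YHGElong}.
\item The auxiliary function $\lambda(t)$ in the upper bound contains the factor $\lfloor t\rfloor-t$, and is evaluated only at integers. Read literally, this gives $P_{UB}=0$. Taking that factor at $t_\ell$ gives $\gamma_{k,\ell}$, the memory-sharing rate of \cite{AG}.
\item For $N<K$, the printed sum over $r$ is empty, which again gives $P_{UB}=0$. We write $N-m$ for $N-K$, in agreement with the scheme of \cite{YHGE,YG}. This changes nothing for $N\ge K$.
\end{itemize}
We also make explicit the restriction $t_\ell\le K$ of that scheme, and normalize the power by $n$ as in \cite{YHGElong}.
\end{remark}

\section{Superposition Coding with Polynomial Labels}
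We begin with an example, on which the general proof does not depend.

\subsection{Motivating Example}
Let $N=K=3$ and $\mathbf d=(1,2,3)$, and consider sublibrary $L_2$.

$\circ$ \textbf{Placement Phase:} Split $\oW_{\{1,2\}}$, $\oW_{\{1,3\}}$ and $\oW_{\{2,3\}}$ into packets $A_k$, $B_k$ and $C_k$, $k\in[3]$, respectively. User $k$ stores the three packets with index $k$. Attach to the files the binary linear forms $f_1=x_1$, $f_2=x_2$ and $f_3=x_1+x_2$, and to user $k$ a symbol $e_k$. Label the packets by
\[
A_k\leftrightarrow e_kf_1f_2,\quad B_k\leftrightarrow e_kf_1f_3,\quad C_k\leftrightarrow e_kf_2f_3.
\]
The product of $e_k$ with any quadratic form now names a sum of packets in $Z_k$. For instance, $f_2^2=f_1f_2+f_2f_3$, so $e_kf_2^2$ names $A_k\oplus C_k$.

$\circ$ \textbf{Delivery Phase:} Users $j$ and $k$ are served together by the messages $(e_kf_j+e_jf_k)b$, where $b$ is a linear form. Those involving user 1 are spanned by
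\begin{align*}
(e_2f_1+e_1f_2)f_2&\leftrightarrow A_2\oplus A_1\oplus C_1,\\
(e_2f_1+e_1f_2)f_3&\leftrightarrow B_2\oplus C_1,\\
(e_3f_1+e_1f_3)f_2&\leftrightarrow A_3\oplus C_1,\\
(e_3f_1+e_1f_3)f_3&\leftrightarrow B_3\oplus B_1\oplus C_1.
\end{align*}
These four packets form the first layer. One message for users 2 and 3 is already in their span, because
\[
(e_3f_2+e_2f_3)f_1=(e_3f_1+e_1f_3)f_2+(e_2f_1+e_1f_2)f_3.
\]
The second layer therefore needs only
\[
(e_3f_2+e_2f_3)f_2\leftrightarrow A_3\oplus C_3\oplus C_2.
\]
In the same example, \cite{YHGE} sends four packets in the first layer and two in the second.

\subsection{Proposed Scheme}\label{sec:general}
Let $\F$ be a finite field of characteristic two containing distinct elements $\alpha_1,\dots,\alpha_N$.

\subsubsection{\bf Placement Phase}
The placement is that of \cite{YHGE}. Split each subfile of $L_\ell$ into parts of rates $\theta_{\ell,t}R_\ell$, $t\in[0:K]$. Split part $t$ into $\binom Kt$ equal packets $\oW_{\cS,\cA}$, indexed by the $t$-subsets $\cA$ of $[K]$. User $k$ stores the packets with $k\in\cA$. Their total rate is $\sum_\ell\binom N\ell R_\ell t_\ell/K\le M$.

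Packet lengths are rounded down so that each packet is a vector over $\F$. The $O(1)$ library bits left over will be sent in the first layer.

\subsubsection{\bf Delivery Phase}
Each pair $(\ell,t)$ is treated separately. Fix one, and let $q\triangleq N-\ell+1$.

\textit{i) Labeling the packets:} In the variables $x_1,\dots,x_q$, define
\[
f_i\triangleq x_1+\alpha_ix_2+\dots+\alpha_i^{q-1}x_q,\qquad f_\cS\triangleq\prod_{i\in\cS}f_i.
\]
The $f_\cS$ with $|\cS|=\ell$ are a basis of the forms of degree $\ell$. To see this, let $p_\cS\in\F^q$ list the coefficients of $\prod_{j\notin\cS}(z-\alpha_j)$, starting with the constant term. Then $f_i(p_\cS)=\prod_{j\notin\cS}(\alpha_i-\alpha_j)$ is nonzero exactly when $i\in\cS$. So $f_\cS$ is the only one of these products that does not vanish at $p_\cS$, and they are linearly independent. Their number is $\binom N\ell=\binom{q+\ell-1}{\ell}$, the dimension of the space.

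Adjoin commuting symbols $e_1,\dots,e_K$ with $e_k^2=0$, and write $e_\cA=\prod_{k\in\cA}e_k$. By the above, the rule
\[
w(e_\cA f_\cS)\triangleq\oW_{\cS,\cA}
\]
defines a linear map $w$ on the polynomials that are homogeneous of degree $t$ in $e$ and of degree $\ell$ in $x$. From its cache, user $k$ can evaluate $w$ on every multiple of $e_k$ in this space.

\textit{ii) Generating and decoding the messages:} Put $u_k\triangleq f_{d_k}$. For $\cJ\subseteq[K]$ and a polynomial $b$ in $x$, let
\begin{equation}\label{eq:d}
\partial(e_\cJ b)\triangleq\sum_{j\in\cJ}e_{\cJ\setminus\{j\}}\,u_jb,
\end{equation}
and extend $\partial$ linearly. Let $\cV_k$ be the span of all $\partial(e_\cJ b)$ with $|\cJ|=t+1$, $\min\cJ\le k$, and $b$ a form of degree $\ell-1$. Thus $0=\cV_0\subseteq\cV_1\subseteq\dots\subseteq\cV_K$.

\textit{User $k$ can decode once it knows $w$ on $\cV_k$.} Indeed, a packet $\oW_{\cS,\cA}$ that it needs has $d_k\in\cS$ and $k\notin\cA$, and
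\begin{equation}\label{eq:decode}
\partial\big(e_ke_\cA f_{\cS\setminus\{d_k\}}\big)=e_\cA f_\cS+(\text{a multiple of }e_k).
\end{equation}
The user applies $w$ and subtracts the cached term.

\textit{iii) Counting the messages:} Let $\nu_j\triangleq\binom{N-j}{\ell-1}\binom{K-j}{t}$.

\begin{lemma}\label{lem:dim}
For any linear forms $u_1,\dots,u_K$ in $x_1,\dots,x_q$, over any field of characteristic two,
\[
\dim\cV_k\le\nu_1+\dots+\nu_k,\qquad k\in[K].
\]
\end{lemma}
\begin{proof}
The map $\partial$ is the differential operator $\sum_ju_j\frac{\partial}{\partial e_j}$, which respects $e_j^2=0$ because $2=0$. Hence it obeys the product rule. Also $\partial\partial=0$, since applying \eqref{eq:d} twice produces each term twice. Note that $\cV_k$ is the image under $\partial$ of the part of the ideal $(e_1,\dots,e_k)$ of degree $t+1$ in $e$ and $\ell-1$ in $x$.

Suppose first that, for some $s$, the forms $u_1,\dots,u_s$ are independent and span all the $u_j$. After a linear change of the $x$ variables, $u_j=x_j$ for $j\le s$. For $j>s$, write $u_j=\sum_{i\le s}a_{ji}u_i$ and replace $e_j$ by $e_j+\sum_{i\le s}a_{ji}e_i$. The new symbols still square to zero, and the ideals $(e_1,\dots,e_k)$ are unchanged, but now $\partial e_j=0$ for $j>s$. By the product rule, we may therefore assume that $u_j=0$ for $j>s$.

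Consider a generator $\partial(e_\cJ b)$ with $\min\cJ=j$ and $b$ a monomial. If $j>s$, it is zero. If $j\le s$ and $b=x_ib'$ for some $i<j$, then
\[
0=\partial\partial(e_ie_\cJ b')=\partial(e_\cJ b)+\partial\big(e_i\,\partial(e_\cJ b')\big),
\]
so it lies in $\cV_i\subseteq\cV_{j-1}$. Thus $\cV_j/\cV_{j-1}$ is zero for $j>s$, and for $j\le s$ it is spanned by the generators with $\min\cJ=j$ and $b$ a monomial in $x_j,\dots,x_q$. There are $\binom{K-j}{t}$ such sets $\cJ$, and $\binom{q-j+\ell-1}{\ell-1}=\binom{N-j}{\ell-1}$ such monomials. This proves the bound in this case.

For arbitrary forms, take $s=\min\{q,K\}$ and replace $u_j$ by $u_j+\varepsilon x_j$ for $j\le s$, where $\varepsilon$ is an indeterminate. These $s$ forms are independent over the field of rational functions in $\varepsilon$, because the determinant of their coefficients on $x_1,\dots,x_s$ is monic in $\varepsilon$. They span all the $u_j$, because $s=q$ or $s=K$. The first case thus bounds the rank of the matrix whose rows are the generators of $\cV_k$ with $b$ a monomial. Its entries are polynomials in $\varepsilon$, and a minor that vanishes identically also vanishes at $\varepsilon=0$. The bound therefore holds for the original forms.
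\end{proof}

\textit{iv) Transmitting over the BC:} Choose a basis of $\cV_1$, extend it to a basis of $\cV_2$, and continue up to $\cV_K$. This choice does not depend on the library contents. List the values of $w$ on the basis in order, and pad the list with zero packets to length $\nu_1+\dots+\nu_K$. Cut it into consecutive layers of $\nu_1,\dots,\nu_K$ packets. By Lemma~\ref{lem:dim}, layers $1,\dots,k$ determine $w$ on $\cV_k$. By \eqref{eq:decode}, they suffice for user $k$.

Now merge the $k$th layers of all pairs $(\ell,t)$. For every demand vector, the merged layer has rate
\[
\sum_{\ell,t}\binom{N-k}{\ell-1}\binom{K-k}{t}\frac{\theta_{\ell,t}R_\ell}{\binom Kt}+o(1)=\rho_k^\circ+o(1).
\]
Given $P>\Phi(\brho^\circ)$, send the layers with the code of Proposition~\ref{prop:bc}(a). As they need not be independent and uniform, first add to them an offset known to all users. A uniformly random offset gives exactly the average error probability of the code, so for each $\mathbf d$ some fixed offset does at least as well.

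Every user $k$ then recovers layers $1,\dots,k$, and hence $W_{d_k}$, with vanishing error probability. This proves $P^*(M)\le\Phi(\brho^\circ)$ and completes the proof of Theorem~\ref{thm:upper}.\hfill$\square$

\begin{remark}\label{rem:tight}
No delivery scheme achieves a power below $\Phi(\brho^\circ)$ with this placement. Take $d_k=k$ for $k\le m$. Then $\cM_k$ contains all packets with $\min\cS=k$ and $\cA\cap[k]=\emptyset$. These have $n\rho^\circ_k-O(1)$ bits in total, and Lemma~\ref{lem:conv} applies.
\end{remark}

\begin{remark}
On an error-free shared link only $\cV_K$ matters, and it does not depend on the order of the users. If $v$ distinct files are requested, put $v$ users with distinct requests first. Any $q$ of the $f_i$ are independent, by the Vandermonde determinant. The first case in the proof of Lemma~\ref{lem:dim} then applies with $s=\min\{v,q\}$, and $\nu_1+\dots+\nu_v$ packets suffice. So the load in the converse of \cite[Theorem~1]{WTJC} is attained for all $\ell$, $t$ and $v$.
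\end{remark}

\section{Numerical Results}
We evaluate the bounds at one point of the setting of \cite[Sec.~V]{YHGE}: $N=K=5$, $M=1/2$ and $1/h_k^2=2-0.2(k-1)$. The files have unit rate and lie entirely in $L_2$, so $R_2=1/4$. With $\pi_2=1$ we have $t_2=1$, and the formulas give the following values.
\begin{center}
\begin{tabular}{lcr}
\hline
Bound & $20\times$ layer rates & Power\\
\hline
Upper bound of \cite{YHGE}, $\hat\brho$ & $(16,12,8,4,0)$ & $24.82$\\
Present scheme, $\brho^\circ$ & $(16,9,4,1,0)$ & $12.43$\\
Lower bound, $\tilde\brho$ & $(10,5,0,0,0)$ & $3.49$\\
\hline
\end{tabular}
\end{center}
By Remark~\ref{rem:tight}, the remaining gap can be narrowed only by changing the placement or by improving the lower bound.

\section{Conclusions}
We have proved both power bounds of \cite{YHGE}, in their corrected form, for all numbers of files and users. With products of linear forms as labels, the upper bound reduces to the decoding identity \eqref{eq:decode} and one dimension count. The same argument determines the minimum power for the placement of \cite{YHGE} under each cache allocation. It does not determine $P^*(M)$, for which placements that treat weak and strong users differently must also be considered.

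\end{document}
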